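# Implicit Regularization in Deep Learning Is Not Explainable by Any Short Variational Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit regularization is commonly formalized as a variational principle: among the predictors that fit the training data, gradient descent should select one of minimal complexity. Norms have been ruled out as the measure of complexity. Notions of rank, data-dependent measures and approximate characterizations have remained as candidates.

We prove that no such principle can determine what gradient flow learns on all training sets, unless it is exponentially long. Every principle of subexponential size does essentially no better than a coin flip at deciding whether one test prediction will be high or low. The result is unconditional. It holds for smooth networks of any depth (already with two hidden neurons) and for ReLU networks with two hidden layers, when the input dimension exceeds the width of the first layer. It also holds for matrix, tensor and hierarchical tensor factorizations of any width under vanishing random initialization. The proof shows that, while fitting a suitable training set, each of these models integrates an arbitrary polynomial differential equation for an exponentially long time.

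## 1 Background and Overview

A network with more weights than training examples can fit its data in many ways, and the theory of implicit regularization asks which fit is selected. For simple models the answer is variational. Linear regression and a single strictly monotone neuron select the solution nearest to initialization [5], and diagonal linear networks minimize an explicit potential [6]. Razin's thesis [1] treats the search for an analogous measure in deep learning as a central open problem. It shows that norms, conjectured in [2] to suffice for matrix factorization, fail there (see also [3, 4]), and it proposes notions of rank instead.

Vardi and Shamir [5] ruled out every nontrivial function of the weights for a single ReLU neuron. They named two routes that remain open: characterize the implicit regularization approximately, or let the regularizer depend on the data in a simple way. Simplicity is essential here, since the distance to the output of gradient flow is itself a data-dependent regularizer. This leads to the following question.

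> Is there a short optimization problem, allowed to depend on the data and the initialization, whose solutions approximately predict what gradient flow learns?

We answer in the negative for three classes of models. The optimization problem may involve ranks, norms, entropies, logical conditions, the network itself and arbitrary real constants. We show that its size must be exponential.

The proof counts oscillations. Along one line of training sets, a test prediction of gradient flow alternates between high and low doubly exponentially many times. A principle of size $\ell$ can follow only $2^{O(\ell^2)}$ alternations.

Our training sets are worst-case and contain widely separated scales. The result is therefore compatible with guarantees that assume structured data, such as restricted isometry [21].

Section 2 defines the models and the principles. Section 3 states the results and sketches the arguments, and Section 4 reviews related work. Complete proofs are in Appendix A.

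## 2 Preliminaries

### 2.1 Learners

All weights $\theta$ are trained by gradient flow on half the sum of squared errors. A *learner* is a model together with an initialization. Each learner has a *budget* $S$, in terms of which the bounds are stated.

The first two kinds of learners are networks $f(a;\theta)=g(Wa;\vartheta)$. Here $W\in\mathbb R^{h\times D}$ is the first layer, $h\ge2$, and $\vartheta$ holds the biases and all later layers. The initialization $(W_0,\vartheta_0)$ has $\operatorname{rank}W_0=h$.

**(A) Networks with a curved level set.** For some $u\in\mathbb R^h$, the function $g$ is smooth near $(u,\vartheta_0)$, its gradient in $u$ is nonzero there, and its Hessian in $u$ does not vanish as a quadratic form on the orthogonal complement of that gradient. The budget is $S=D-h$.

**(B) Piecewise linear networks.** Let $E$ be the row space of $W_0$, let $\bar W=W|_E$, and let $\bar\theta=(\bar W,\vartheta)$. We require $r$ *independent pieces*. These are points $a_1,\dots,a_r\in E$ such that
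$$f(a_i+v;\theta)=b_i(\bar\theta)+\langle G_i(\bar\theta),v\rangle$$
for small $v\in E$ and $\bar\theta$ near initialization. At initialization, the map $\bar\theta\mapsto(b_i,G_i)_{i\le r}$ must be a smooth submersion, and any $h$ of the vectors $G_i\in E$ must be linearly independent. The budget is $S=\min\{D,r\}-h$.

**Lemma 1.**

1. A fully connected network of any depth, with a non-affine real analytic activation (such as tanh, GELU or softplus) and $2\le h\le D$, is of kind (A) at almost every initialization.
2. Consider a ReLU network with biases, two hidden layers and $2\le h\le D$, whose weights and biases are drawn independently from symmetric densities. It is almost surely of kind (B), where each unit of the second hidden layer contributes a piece independently with probability $1/4$.

The proof is in Appendix A.1.

**(C) Factorizations.** These are the three models of [1], with all mode dimensions equal to $D$ and arbitrary widths:

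- the matrix factorization $W_L\cdots W_1$, with $L\ge2$;
- the tensor factorization $\sum_j w_j^1\otimes\cdots\otimes w_j^N$, with $N\ge3$;
- the hierarchical tensor factorization over any mode tree whose interior nodes have at least two children.

In the last model every node $\nu$ carries a weight matrix. The $j$-th *local component* at an interior node $\nu$ consists of row $j$ of its matrix and column $j$ of each child's matrix. For each such $\nu$, the end tensor is a sum over $j$ of terms that are linear in each vector of the $j$-th local component and do not involve the other local components at $\nu$.

In all three models the end tensor $\mathcal W(\theta)$ is multilinear in some number $k$ of weight matrices. The prediction on an input $(a^1,\dots,a^N)$ is $\langle\mathcal W,a^1\otimes\cdots\otimes a^N\rangle$, with $N=2$ for matrices. For tensors, this is the output of the equivalent convolutional network in [1].

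The initialization is $\alpha\theta_0$. As in [1, 2], the learned predictor is $\lim_{\alpha\to0}\lim_{t\to\infty}\mathcal W$. Our statements hold for almost every $\theta_0$ and include the existence of this limit. The budget is $S=D$.

### 2.2 Variational Principles

**Definition 1.** A *principle of size $\ell$* is a problem of the form
$$\text{minimize } z_1 \text{ over } z\in\mathbb R^\ell\ \text{ subject to finitely many equations.}$$
Each equation is a polynomial of degree at most $2^\ell$, with arbitrary real coefficients, in the entries of the training set and in $z_i$, $\exp(z_i)$ and $\operatorname{erf}(z_i)$ for $i\le\ell$. The coordinate $z_2$ is the prediction on a fixed test input.

Given a threshold, the principle is *correct* on a training set if it has an optimal solution and every optimal solution puts $z_2$ strictly on the same side of the threshold as gradient flow does.

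Auxiliary variables make this class broad. Inequalities become equations through squared slack variables, and disjunctions become products. Roots, logarithms and singular values are specified by their defining equations. Rank is the minimum of $\sum_js_j$ subject to $W=\sum_js_ju_jv_j^\top$ and $s_j^2=s_j$.

Hence principles of polynomial size include minimization, over all interpolating weights of a standard network or factorization, of:

- Schatten norms and quasi-norms, weight norms, and distance from initialization;
- rank, effective rank, and entropy;
- the trace of the Hessian of the loss;
- data-dependent combinations of these.

## 3 No Short Principle Predicts What Is Learned

### 3.1 Main Result

**Theorem 1.** There are constants $c,C>0$, absolute for (A) and (B) and depending only on $k$ for (C), such that the following holds. Every learner of budget $S\ge C$ has a test input, numbers $c_-<c_+$, and a finite family of training sets, each with fewer examples than weights, satisfying:

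1. On every training set in the family, gradient flow converges to zero loss, and its test prediction is at most $c_-$ or at least $c_+$.
2. For the threshold $(c_-+c_+)/2$, every principle of size at most $2^{cS}$ is correct on at most a fraction $\frac12+2^{-2^{cS}}$ of the family.

The gap does not shrink with the budget. In (A) it depends only on $g(\cdot\,;\vartheta_0)$, in (B) only on the first $h$ pieces, and in (C) one has $c_\pm=\pm3/4$.

Theorem 1 excludes approximate characterizations as well as exact ones. It also limits necessary conditions. If the outcome of gradient flow is always among the optimal solutions of a short principle, then on about half of the family, or more, that principle also admits a solution that fails to lie on the correct side.

The number of neurons required is the least possible. The model $\tanh\langle w,a\rangle$ minimizes distance from initialization whenever it fits the data [5]. Theorem 1 already applies to $\tanh\langle w_1,a\rangle+\tanh\langle w_2,a\rangle$.

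### 3.2 Fitting Data Integrates Arbitrary Differential Equations

An *$\epsilon$-trajectory* of a vector field $F$ is a Lipschitz curve with $\tilde x(0)=0$ and $|\tilde x'-F(\tilde x)|\le\epsilon$ almost everywhere.

**Theorem 2.** Fix $R\ge1$ and polynomial vector fields $F_y=F^0+yF^1$ on $\mathbb R^d$, where $y\in[-1,1]$. There is a constant $C$, depending only on these and on $k$, with the following property. Let $T\ge2$ and $0<\epsilon\le1/T$, and assume that every $\epsilon$-trajectory of every $F_y$ stays in $[-R,R]^d$ up to time $T$.

Then every learner of budget at least $C\log(T/\epsilon)$ has training sets $\mathcal D_y$, depending affinely on $y$, and $d$ test inputs such that:

1. Gradient flow on $\mathcal D_y$ converges to zero loss.
2. Its test predictions are $\psi(x_1),\dots,\psi(x_d)$, where $|x-\tilde x_y(T)|\le\epsilon$ for an $\epsilon$-trajectory $\tilde x_y$ of $F_y$. The function $\psi$ is continuous, strictly increasing, and independent of $y$, $T$ and $\epsilon$.
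3. For each $\sigma\le T-1$, the point $\tilde x_y(\sigma)$ is continuous in $y$.

*Proof sketch (proof in Appendices A.2 and A.4).* Most examples serve as arithmetic gates. They confine the weights to a surface with coordinates $(x,\tau)$. A much weaker term in the loss asks for $\tau=1$, and the loss places no condition on $x$.

Gradient flow therefore moves along the surface orthogonally to the level sets of $\tau$. We twist the surface by a small, rapid rotation so that these orthogonal curves follow $F_y$. Repeated squaring produces the rotation with logarithmically many gates. ∎

Applying Theorem 2 to a chaotic vector field gives the following.

**Corollary 1.** Every learner of budget at least $Cn$ has a line of training sets $\mathcal D_y$ and points $y_0<\dots<y_K$, with $K=2^{2^n}$, at which one test prediction is alternately at most $\psi(-3/4)$ and at least $\psi(3/4)$.

The proof is in Appendix A.5.

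### 3.3 Short Principles Oscillate Little

**Proposition 1.** Along a line of training sets, suppose that the prediction of gradient flow alternates around a threshold at $y_0<\dots<y_K$. A principle of size $\ell$ is correct at both $y_j$ and $y_{j+1}$ for at most $2^{O(\ell^2)}$ indices $j$. The implied constant is absolute.

*Proof sketch (proof in Appendix A.6).* Between two such points, the best solution above the threshold ties with the best solution below it. After penalization and a generic perturbation, each tie is a nondegenerate solution of one system of equations. Khovanskii's theorem bounds the number of such solutions. ∎

*Proof of Theorem 1.* Take the family from Corollary 1 with $n=\lfloor S/C\rfloor$, and set $c_\pm=\psi(\pm3/4)$. Group the points into disjoint consecutive pairs. By Proposition 1, a principle is correct at no more than $K/2+1+2^{O(\ell^2)}$ points. For $\ell\le2^{n/3}$ and large $n$, the last term is at most $\sqrt K$. ∎

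### 3.4 What Remains of Rank Minimization

Call the weights of a factorization *thin* in the following cases:

- a matrix factorization with $W_l=s_lc_lc_{l-1}^\top$ for unit vectors $c_l$;
- a tensor factorization with at most one nonzero component;
- a hierarchical tensor factorization with at most one nonzero local component at each interior node.

Thin weights have an end tensor of rank at most one. They lie in an isometric copy of the width-one model that is invariant under gradient flow.

**Proposition 2.** Let $\mathcal L$ be a smooth loss on end tensors, bounded below, with $G=-\nabla\mathcal L(0)\ne0$. If $k=2$, assume that the top singular value of $G$ is simple. Put $H(\theta)=\langle G,\mathcal W(\theta)\rangle$.

For almost every $\theta_0$, every sequence $\alpha\to0$ has a subsequence along which the time-shifted trajectories converge locally uniformly to a thin, nonzero trajectory $\theta^*(t)$, $t\in\mathbb R$. As $t\to-\infty$,
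$$\theta^*(t)\to0\qquad\text{and}\qquad\liminf H\big(\theta^*(t)/|\theta^*(t)|\big)\ge H(\omega_\infty)>0 .$$
Here $\omega_\infty$ is a thin second-order critical point for maximizing $H$ on the unit sphere.

The proof is in Appendix A.3. Proposition 2 supplies the hierarchical counterpart of the rank one trajectory theorem of [1], which was left open there.

On the training sets of Theorem 1, the factorizations converge to solutions of rank one. Rank minimization is thus a true statement about them, but it leaves the test prediction undetermined, and so does every short refinement of it.

## 4 Related Work

**Limits of implicit regularization.** The results of [3, 4] concern norms, and those of [5] concern data-independent regularizers. Dauber et al. [7] rule out distribution-independent regularizers, and broad classes of distribution-dependent ones, for stochastic gradient descent on constructed convex problems. Li et al. [8] tie mirror descent descriptions to commuting parameterizations, and our twisted surface exploits a failure of such commutation. Theorem 1 allows the principle to read the entire training set, and it applies to standard models.

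**Computation by gradient methods.** Online gradient descent [9] and continuous-time Hopfield networks [10] can perform general computations, as can training on purpose-built architectures [11, 12]. Hardness conclusions drawn from such simulations rest on complexity-theoretic assumptions. Our lower bound needs no such assumption and allows arbitrary real constants in the principle. The architecture and initialization are given, and only the data are designed.

**Escape from the origin.** Rank one escape was established for matrices in [4], and for tensor factorization with the Huber loss and a leading component in [1]. Kumar and Haupt [13] treat homogeneous networks whose initial direction is attracted to a nondegenerate maximizer of $H$, and show that sparsity persists after escape. Proposition 2 follows their outline and removes that hypothesis for factorizations.

**Techniques.** The small rapid rotation is the twist used by Nash for isometric embeddings [14]. The two-register iteration of a map by a differential equation is due to Branicky [15]. Separating function classes by counting oscillations follows Telgarsky [16]. Karpinski and Macintyre [18] combined Sard's theorem with Khovanskii's bound [17] to estimate VC dimension.

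## 5 Conclusion

For the models above, implicit regularization has no short variational description that is valid for all data, even an approximate and data-dependent one. A theory of this form must restrict the data.

**Future work.** For (A) and (B), our inputs have large norm and depend on the initialization. For (C), they are bounded and independent of it. The theorem does not cover first layers wider than the input, ReLU networks with one hidden layer, one-hot inputs as in matrix completion, or classification losses. It would also be valuable to know which conditions on the data restore a short description.

## A Deferred Proofs

### A.1 Proof of Lemma 1

**Part 1.** Put $b=(\partial_2g,-\partial_1g,0,\dots,0)$. The function $b^\top\nabla^2g\,b$ is analytic in $(u,\vartheta)$, and condition (A) holds wherever it is nonzero. It suffices to find one such point.

Choose the weights so that $g=\chi(\sigma(u_1)+\sigma(u_2))$, where $\sigma$ is the activation and $\chi$ is nonconstant. At $u_1=u_2=t$ the function equals $2\chi'(2\sigma(t))^3\sigma'(t)^2\sigma''(t)$, which is not identically zero.

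**Part 2.** Consider the inputs in $E$ at which the first hidden layer outputs $t\mathbf 1$, for $t>0$. A second-layer unit with incoming weights $\omega$ and bias $\beta$ turns on along this ray when $\beta<0<\langle\omega,\mathbf 1\rangle$. This has probability $1/4$.

Take $a_i$ just after the $i$-th such event. The $i$-th piece does not involve the units that turn on later, and it depends invertibly on $(\omega,\beta)$ of the $i$-th unit. The differential is therefore onto.

For a fixed list of activation patterns, linear dependence of $h$ gradients is a polynomial condition on the weights. It is nontrivial because the differential is onto, so it has probability zero. ∎

### A.2 Useful Lemmas

We use the setting of Theorem 2. Write $F=F_y$ and $\mathcal B=[-R-1,R+1]^d\times[-2,2]$. Put $\epsilon_1=\epsilon/(8+8\operatorname{Lip})$, where $\operatorname{Lip}$ bounds the Lipschitz constants of the fields $F_y$ on $[-R-1,R+1]^d$. By compactness, all small parameters below can be chosen uniformly in $y$.

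**Lemma 2 (stability).** Let $r(\theta)$ be a smooth vector of residuals, and let $\dot\theta=-P\nabla\frac12|r|^2$ with $P$ positive semidefinite. Suppose a trajectory converges to a zero $\theta_\infty$ of $r$ at which $Dr\,P\,Dr^\top$ is invertible. After a small perturbation of $P$, of the data, and of one point of the trajectory, the flow still converges to a zero of the residuals close to $\theta_\infty$.

*Proof.* Near $\theta_\infty$, uniformly over small perturbations, $\frac{d}{dt}|r|\le-c|r|$ and $|\dot\theta|\le C|r|$. A trajectory that enters a small neighborhood therefore has remaining length at most $C|r|/c$. The perturbed trajectory enters it by continuous dependence on a finite time interval. ∎

#### A twisted surface

The *slope* of a metric $\Gamma$ in coordinates $(x,\tau)$ is $-\Gamma_{xx}^{-1}\Gamma_{x\tau}$. It equals $dx/d\tau$ along curves orthogonal to the level sets of $\tau$, and it is unchanged when $\Gamma$ is multiplied by a positive function.

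A *program* starts from the variables $x,\tau$. Each step introduces either a homogeneous linear combination of earlier variables or the square of one. An arithmetic computation whose outputs vanish at the origin becomes a program with a constant factor more steps. To convert it, subtract from every intermediate value its value at the origin, and express products by polarization.

**Lemma 3.** Fix $\beta\in[0,1)$ and let
$$\Gamma^\beta=|dp|^2-\beta\,\frac{\langle p,dp\rangle^2}{1+|p|^2}.$$
There is a program with $O(\log(T/\epsilon))$ steps and outputs $\phi(x,\tau)$ such that the metric induced by $\Gamma^\beta$ on the surface $p=(x,\phi)$ has slope within $\epsilon_1/2$ of $3T\tau^2F(x)$ on $\mathcal B$. The parameter $y$ enters only the coefficients of the final linear steps, and it does so affinely.

*Proof.* Let $P(x)=I-\beta xx^\top/(1+|x|^2)$, so that $P\succeq(1-\beta)I$. For a constant $\Lambda\ge1+|x|^2$ on $\mathcal B$,
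$$\frac1{1+|x|^2}=\frac1\Lambda\sum_{i\ge0}\Big(1-\frac{1+|x|^2}\Lambda\Big)^i .$$
Truncating this series gives a polynomial $\tilde P$ with bounded $C^1$ norm. Its distance from $P$ decays exponentially in the number of terms.

Set $A=-\frac{3T}2\tilde PF$, and define complex-valued functions
$$\zeta_0=1+\mathrm i\langle x,A\rangle,\qquad \zeta_j=A_j+\mathrm ix_j\quad(1\le j\le d).$$
They have $C^1$ norm $O(T)$ and satisfy
$$\sum_j\operatorname{Im}(\bar\zeta_j\,d\zeta_j)=d\langle x,A\rangle+\langle A,dx\rangle-\langle x,dA\rangle=2\langle A,dx\rangle .$$

For $\mu\le1/T$ and $\omega=\mu^{-2}$, consider first $\phi_j=\mu\tau e^{\mathrm i\omega\tau}\zeta_j(x)$, regarded as pairs of real coordinates. Then
$$\operatorname{Re}\sum_j\overline{\partial_\tau\phi_j}\,d_x\phi_j=\mu^2\tau\sum_j\operatorname{Re}(\bar\zeta_jd\zeta_j)+\mu^2\omega\tau^2\sum_j\operatorname{Im}(\bar\zeta_jd\zeta_j)=2\tau^2\langle A,dx\rangle+O(\mu^2T^2).$$
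Moreover $|\phi|+|d_x\phi|=O(\mu T)$ and $\langle p,\partial_\tau p\rangle=\mu^2\tau|\zeta|^2=O(\mu^2T^2)$. Hence
$$\Gamma_{xx}=P+O(\mu^2T^2),\qquad \Gamma_{x\tau}=2\tau^2A+O(\mu^2T^2).$$
The slope is therefore $3T\tau^2F+O(\mu^2T^3+T\|\tilde P-P\|)$. Take $\mu$ to be a small multiple of a fixed power of $\epsilon/T$, and keep $O(\log(T/\epsilon))$ terms of the series. The error is then at most $\epsilon_1/4$.

Finally, replace $e^{\mathrm i\omega\tau}$ by $(1+\mathrm i\omega\tau/M)^M$, where $M\ge\omega^3$ is a power of two. This changes it by $O(\omega^3/M)$ in $C^1([-2,2])$. Some $M$ polynomial in $T/\epsilon$ keeps the slope error below $\epsilon_1/2$, and the power costs $\log_2M$ complex squarings.

The outputs have the form $\phi^0+y\phi^1$. Both parts vanish at the origin, and we add them in the last steps. ∎

#### Encoding a program

Suppose that there are real unknowns of two types, and that the following equations are available:

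- any homogeneous linear equation among unknowns of one type;
- a *bend* $z'=\Phi(z)$ between an unknown $z$ of the first type and an unknown $z'$ of the second, where $\Phi$ is smooth, $\Phi(0)=0$ and $\Phi'(0)\Phi''(0)\ne0$.

**Lemma 4.** For small $m>0$, there is a system of $O(\log(T/\epsilon))$ such equations that determines all its unknowns from the first-type unknowns $x$ and $m\tau$. Each equation determines one new unknown, with nonzero derivative in that unknown. As $m\to0$, designated first-type unknowns converge to $\phi$, and all others except $x$ converge to zero, in $C^1(\mathcal B)$.

*Proof.* Store every program variable $z$ other than $x$ and $\phi$ as the first-type unknown $mz$, making scaled copies of $x$ where needed. Linear steps are linear equations. For a square, use fresh copies of $\pm mz$, three bends, and the expansion
$$\Phi^{-1}\big(\Phi(mz)+\Phi(-mz)\big)=\frac{\Phi''(0)}{\Phi'(0)}m^2z^2+O(m^4),$$
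which holds in $C^1$. One more linear equation rescales the result to $m(z^2+O(m^2))$. The claim follows by induction on the steps. ∎

Let $e$ be the vector of residuals of these equations. On the surface $e=0$, the Jacobian of $(x,\tau,e)$ is triangular and invertible. Thus $(x,\tau,e)$ is a chart near the surface over $\mathcal B$, and it remains one under small smooth perturbations.

#### Following the surface

**Lemma 5.** Let $\Gamma$ be a smooth metric on $U=\mathcal B\times\{|e|\le1/B\}$, with $\Gamma$, $\Gamma^{-1}$ and $D\Gamma$ bounded by $B$. Assume that its slope on $e=0$ is within $\epsilon_1$ of $3T\tau^2F(x)$. Write $e=(e_0,\bar e)$ and
$$\mathcal L=\tfrac12\big(e_0^2+\kappa^2|\bar e|^2+\lambda^2(\tau-1)^2\big),\qquad0<\kappa\le1 .$$
There is $\delta>0$, independent of $\kappa$ and $\lambda$, with the following property. If $0<\lambda\le\delta\kappa^3$, then the $\Gamma$-gradient flow started within $\delta$ of the origin stays in $U$ and converges to a point $(x_\infty,1,0)$. Moreover $|x_\infty-\tilde x(T)|\le\epsilon/2$ for an $\epsilon$-trajectory $\tilde x$ of $F$.

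If the metric (in $C^1$) and the starting point are continuous in $y$, then so is $\tilde x(\sigma)$ for each $\sigma\le T-1$.

*Proof.* Implied constants do not depend on $\delta$, $\kappa$ or $\lambda$. We argue up to the first exit from $U$, and show that no exit occurs.

Let $\xi=(x,\tau,e)$, let $\Lambda=\operatorname{diag}(1,\kappa^2I)$, and let $q=(0,\lambda^2(\tau-1),\Lambda e)$ be the coordinate gradient of $\mathcal L$. Then $\Gamma\dot\xi=-q$, so $|\dot\xi|\le B|q|$ and $\dot{\mathcal L}\le-|q|^2/B$. On any time interval where $|q|\ge a\sqrt{\mathcal L}$, it follows that
$$\int|q|\,dt\le\frac{2B}a\sqrt{\mathcal L(\text{start})}.\tag{1}$$

*Initial relaxation.* At the start $\mathcal L=O(\delta^2)$. While $e_0^2>\mathcal L$, inequality (1) applies with $a=1$, so the path has length $O(\delta)$. When this stage ends,
$$\mathcal L\le\kappa^2|\bar e|^2+\lambda^2(\tau-1)^2=O(\kappa^2\delta^2).$$
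Next, while $\mathcal L>\lambda^2$ and $(\tau-1)^2\le3/2$, we have $e^\top\Lambda e\ge\mathcal L/2$. So (1) applies with $a=\kappa/\sqrt2$, and the length is again $O(\delta)$. In both stages $\mathcal L$ decays exponentially while $\tau=O(\delta)$, so both end in finite time.

From then on $\mathcal L\le\lambda^2$. The inequality $|q|\ge\lambda\sqrt{2\mathcal L}$ holds everywhere. On the remaining trajectory we therefore have
$$|q|=O(\lambda),\qquad\int|q|\,dt=O(1),\qquad\int|q|^2dt=O(\lambda^2).\tag{2}$$

*The residuals have small variation.* Let $J\succeq I/B$ be the $ee$ block of $\Gamma^{-1}$. Then
$$\dot e=-J\Lambda e-(\Gamma^{-1})_{e\tau}\lambda^2(\tau-1).$$
Differentiating gives $\ddot e=-J\Lambda\dot e+O(|q|^2+\lambda^2|q|)$. Hence $n=(\dot e^\top\Lambda\dot e)^{1/2}$ satisfies
$$\dot n\le-\frac{\kappa^2}Bn+O(|q|^2+\lambda^2|q|).$$
By (2), $\int n\,dt=O(\lambda/\kappa^2)$. Including the initial relaxation, we obtain
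$$\int|\dot e|\,dt=O(\delta+\lambda/\kappa^3)=O(\delta).\tag{3}$$

*The coordinate $\tau$ is nearly monotone.* The $x$ rows of $\Gamma\dot\xi=-q$ give
$$\dot x=-\Gamma_{xx}^{-1}\Gamma_{x\tau}\dot\tau+O(|\dot e|).\tag{4}$$
Substitute (4) into the $\tau$ row. The resulting Schur complement is at least $1/B$, so $\dot\tau=b(t)(1-\tau)+O(|\dot e|)$ with $b(t)>0$.

Where $\tau\le1$, the negative part of $\dot\tau$ is therefore $O(|\dot e|)$. Where $\tau>1$, the positive part is $O(|\dot e|)$, so $(\tau-1)_+$ has total variation $O(\delta)$. Thus $\tau$ has negative variation $O(\delta)$ and total variation at most $1+O(\delta)$.

*The $\epsilon$-trajectory.* Define
$$\sigma(t)=\int_0^t3T\tau^2(\dot\tau)_+\,dt,\qquad\tilde x=\int_0^tF(x)\,d\sigma .$$
By (3), (4) and the slope assumption, $|x-\tilde x|\le\epsilon_1+O(\delta)\le2\epsilon_1$. As a function of $\sigma$, the curve $\tilde x$ is Lipschitz and has derivative $F(x)$, which is within $\epsilon$ of $F(\tilde x)$. So it is an $\epsilon$-trajectory.

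Since $\sigma\le T+O(\delta)$, the hypothesis of Theorem 2 keeps $x$ away from the boundary of $U$. The estimates above do the same for $\tau$ and $e$. The flow therefore never exits. By (2) it converges, and $\mathcal L\to0$. Hence $\tau\to1$ and $\sigma(\infty)=T+O(\delta)$. Truncating $\tilde x$ at $T$, or extending it to $T$ by an exact solution, gives the claim.

For continuity, fix $y$ and $\sigma_0\le T-1$, and choose $t$ with $\sigma(t)>\sigma_0$. On $[0,t]$, both $\sigma$ and $\tilde x$ vary continuously with $y$ in the uniform norm. Since $\tilde x$ is uniformly Lipschitz in $\sigma$, its value at $\sigma_0$ is continuous in $y$. ∎

Lemma 5 also applies when $x$ is padded with extra coordinates on which $F$ is zero. Those coordinates of an $\epsilon$-trajectory remain in $[-1,1]$, because $\epsilon T\le1$.

### A.3 Proof of Proposition 2

Consider the homogeneous flow $\dot\theta=\nabla H(\theta)$. Write $\theta=\rho\omega$ with $|\omega|=1$, and change time by $d\varsigma=\rho^{k-2}dt$. Then $\omega$ follows gradient ascent of $H$ on the sphere, and $d\log\rho/d\varsigma=kH(\omega)$.

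Gradient trajectories of an analytic function on the sphere converge [20]. Those that converge to a critical point with an ascent direction of the Hessian form a null set (apply [19] to the time-one map). So for almost every $\theta_0$, the direction $\omega$ converges to a second-order critical point $\omega_\infty$.

**Step 1: $H(\omega_\infty)>0$ almost surely.** Let $\mathcal A$ be the set of points in the unit ball whose forward orbits satisfy $H\le0$. Since $\frac d{dt}|\theta|^2=2kH$, the time-one map $\Psi$ sends $\mathcal A$ into itself.

The function $H$ is multilinear and hence harmonic, so $\Psi$ preserves volume. Therefore $\int_{\mathcal A}H\circ\Psi=\int_{\mathcal A}H$. But $H\circ\Psi>H$ outside the null set $\{\nabla H=0\}$. So $\mathcal A$ is null, and homogeneity extends the conclusion beyond the ball.

**Step 2: $\omega_\infty$ is thin.** If $k=2$, then $H$ is a quadratic form and $\omega_\infty$ is a top eigenvector. It is thin because the top singular value of $G$ is simple.

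Let $k\ge3$, and write $\nabla H(\omega_\infty)=\mu\omega_\infty$ with $\mu>0$. Split the weights into groups:

- for tensor factorization, the components;
- for hierarchical tensor factorization, the local components at one fixed node;
- for matrix factorization, the aligned singular triples of the layers.

In the last case the triples are aligned because criticality gives $W_{l+1}^\top W_{l+1}=W_lW_l^\top$.

Suppose that two groups $\omega^1,\omega^2$ are nonzero. Scaling them by $t_1,t_2$ turns $H$ into $t_1^ph_1+t_2^ph_2+\text{const}$, with $p\ge3$. Criticality gives $ph_j=\mu|\omega^j|^2$. On a nonzero combination $v$ of $\omega^1,\omega^2$ that is orthogonal to $\omega_\infty$, the spherical Hessian equals $\mu(p-2)|v|^2>0$. This contradicts second-order criticality.

**Step 3: escape.** The actual flow is $\dot\theta=\nabla H+O(\rho^{2k-1})$. Rescale space by $\alpha$ and time by $\alpha^{2-k}$. The rescaled flow converges to the homogeneous flow on compact subintervals of its interval of existence.

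Fix a small $\eta>0$. For small $\alpha$, the trajectory therefore reaches a point whose direction is within $\eta$ of $\omega_\infty$ and whose radius satisfies $\alpha/\eta\le\rho_\alpha=O_\eta(\alpha)$. From that point on,
$$\frac{dH(\omega)}{d\varsigma}\ge-C\rho^k,\qquad\frac{d\log\rho}{d\varsigma}=kH(\omega)+O(\rho^k).$$
As long as $H(\omega)\ge H(\omega_\infty)/2$ and $\rho$ is small, $\rho$ grows exponentially in $\varsigma$, so $\int\rho^kd\varsigma=O(\rho^k)$. Consequently, up to a radius $\bar\rho$ independent of $\alpha$ and $\eta$,
$$H(\omega)\ge H(\omega_\infty)-C\eta-C\rho^k,\qquad c\rho^{k-1}\le\dot\rho\le C\rho^{k-1}.\tag{5}$$

Shift time so that $\rho=\bar\rho$ at $t=0$, and pass to a subsequence along which $\theta(0)$ converges. The limit trajectory $\theta^*$ exists for all positive times, since the loss is bounded below. It satisfies (5) with $\eta=0$ for all $t\le0$. This proves everything except thinness.

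**Step 4: $\theta^*$ is thin.** Let $k\ge3$. For the two tensor models, let $m$ be the norm of all groups other than the one carrying $\omega_\infty$. Every monomial that involves these groups has degree at least three in them. Hence
$$\dot m\le Cm^2\rho^{k-3}.\tag{6}$$

For matrices, let $m=\sigma_2(W_1)+\alpha$, and let $v$ be a corresponding left singular vector. The differences $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are conserved and of size $O(\alpha^2)$. This gives $|W_2v|=O(m)$ and $|W_2^\top W_2v|=O(m^2)$, and so
$$|W_3W_2v|^2=|W_2^\top W_2v|^2+O(\alpha^2)|W_2v|^2=O(m^4).$$
Almost everywhere, for a suitable choice of $v$, we have $\dot\sigma_2\le C|W_L\cdots W_2v|$. So (6) holds here too.

By (5) and (6), $dm/d\rho\le Cm^2/\rho^2$. Thus $1/m\ge1/m_\alpha-C/\rho_\alpha$, where $m_\alpha=O(\eta\rho_\alpha)$ is the value of $m$ at radius $\rho_\alpha$. (If $m_\alpha=0$, then $m$ stays zero.) For small fixed $\eta$ it follows that $m\le2m_\alpha=O(\alpha)$ up to radius $\bar\rho$. Hence $m=0$ on $\theta^*$. For matrices, this and balancedness imply thinness.

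Finally let $k=2$, and stack $W_2$ and $W_1^\top$ into a matrix $Z$. Along $\theta^*$ we have $\dot Z=M(t)Z$, with $\|M(t)\|\le\sigma_1(G)+C\rho^2$. By (5), $\frac d{dt}\log\rho\ge\sigma_1(G)-C\rho^2$.

Since $\rho^2$ is integrable on $(-\infty,0]$, the ratio $|Zv|/\rho$ grows by at most a bounded factor there, for every $v$. Any limit point of $Z/\rho$ as $t\to-\infty$ maximizes $H$, so it has rank one. Its kernel is contained in that of $Z(0)$. Thus $Z(0)$ has rank one. ∎

### A.4 Proof of Theorem 2

For each kind of learner, we realize the program of Lemma 3 by training examples and apply Lemma 5. The parameter $y$ enters only the inputs that encode the final linear steps, so $\mathcal D_y$ is affine in $y$. The residuals have independent differentials and leave $x$ free, so there are fewer examples than weights.

For (A) and (B), let $k_1,k_2,\dots$ be orthonormal vectors in $\ker W_0$. Every example is labeled by the initial prediction unless stated otherwise.

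#### (A) Networks with a curved level set

*Finding a bend.* Write $g=g(\cdot\,;\vartheta_0)$. The points satisfying condition (A) form an open set. Among the balls inside it, choose a ball $O$ for which $V=\operatorname{span}\nabla g(O)$ has minimal dimension. On $O$, the function $g$ depends only on the projection onto $V$.

Choose points $u_l\in O$ whose gradients form a basis of $V$, and let $v_l$ be the dual basis of $V$. By minimality, each function $\langle\nabla g,v_l\rangle$ is nonzero on a dense open subset of $O$. Pick $u_*\in O$ at which all their values $c_l$ are nonzero.

The vectors $v_l/c_l-v_{l'}/c_{l'}$ span the orthogonal complement of $\nabla g(u_*)$ in $V$. By polarization, a quadratic form that vanishes on all of them vanishes on their span. So the Hessian at $u_*$ is nonzero on one of them, say the one with $(l,l')=(1,2)$. The equation
$$g(u_*+zv_1+z'v_2)=g(u_*)$$
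therefore defines a bend $z'=\Phi(z)$.

*Freezing the other weights.* For a large number $Q$, use inputs of the form
$$a(u,\xi)=W_0^+u+Q\sum_j\xi_jk_j,$$
and call $w_j=QWk_j$ the *columns*. They start at zero. After a rescaling of time, gradient flow reads
$$\dot w=-\nabla_w\mathcal L,\qquad\dot{\bar\theta}=-Q^{-2}\nabla_{\bar\theta}\mathcal L,$$
and in these variables $\mathcal L$ does not depend on $Q$.

Consider first the frozen system $Q^{-2}=0$. Its predictions are $g(u+\sum_j\xi_jw_j)$, its metric is Euclidean, and its columns stay in $V$. Write $w_j=\sum_lz_j^lv_l$.

*The training set.* The coordinates $z_j^1$ and $z_j^2$ serve as the two types of unknowns in Lemma 4. The two unknowns of a bend share a column. Every other unknown has its own column, and unused coordinates of these columns are set to zero by linear equations. The examples are as follows.

- A bend in column $j$ is the input $a(u_*,\mathbf e_j)$.
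- A linear equation $\sum_j\xi_jz_j^l=0$ is the input $a(u_l,\eta\xi)$. Its residual, divided by $\eta$, converges smoothly to the left side as $\eta\to0$.
- The last input is $a(u_1,(\lambda/m)\mathbf e_j)$, where column $j$ stores $m\tau$. Its label is $g(u_1)+\lambda$.

Redefine $\tau$ so that the last residual equals $\lambda(\tau-1)$. This coordinate vanishes at initialization and converges smoothly to the original one as $\lambda\to0$.

Choose $m$ small and then $\eta$ small. The induced metric on $e=0$ is then close to $|v_1|^2(|dx|^2+|d\phi|^2)$. Lemma 3 with $\beta=0$ gives the slope condition, and the bound $B$ is uniform as $\lambda\to0$. So Lemma 5 applies with $\kappa=1$ and small $\lambda$.

At the limit point the residuals have independent differentials in $w$. Lemma 2 therefore transfers the conclusion to all large finite $Q$.

The test inputs are $a(u_1,c\,\mathbf e_j)$ for the columns storing $x$. Here $c>0$ is small enough that $\psi(t)=g(u_1+ctv_1)$ has positive derivative on $[-R-1,R+1]$. For small $\eta$ and large $Q$, the additional error in reading off $x$ is below $\epsilon/2$.

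#### (B) Piecewise linear networks

Define the columns by $Z_j=Q\bar W^{-1}Wk_j\in E$. As long as $v+\sum_j\xi_jZ_j$ is small, the prediction on the input $a_i+v+Q\sum_j\xi_jk_j$ is
$$b_i+\Big\langle G_i,\ v+\sum_j\xi_jZ_j\Big\rangle .$$
Let $v_1,\dots,v_h$ be dual to the initial values of $G_1,\dots,G_h$, and write $Z_j=\sum_lz_j^lv_l$. For $i>h$, put $c_i=\langle G_i,v_1\rangle$ and $d_i=\langle G_i,v_2\rangle$. Their initial values are nonzero, because any $h$ gradients are independent. A superscript $0$ will denote an initial value.

*The training set.* We use the first $h+1$ pieces, and one further piece for each squaring step. Examples with $\xi=0$ fix all of their coefficients $b_i$ and $\langle G_i,v_l\rangle$, except $c_i$ for $i>h+1$. Given these constraints, we have the following equations.

- The input $a_l+Q\sum_j\xi_jk_j$, for $l\le h$, imposes $\sum_j\xi_jz_j^l=0$. We scale $\xi$ down so that this input stays in its linear piece.
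- The input $a_{h+1}+Qk_j$ imposes $c_{h+1}z_j^1+d_{h+1}z_j^2=0$. This transfers values linearly between the two types.
- To square a stored value $mz$, use a piece $i>h+1$. On a column $j$ with $z_j^1=0$, the input $a_i+tv_1+Qk_j$, with $t\ne0$ small, imposes $t(c_i-c_i^0)+d_iz_j^2=0$. Setting $z_j^2=-tmz/d_i$ therefore forces $c_i=c_i^0+mz$. On a second column $j'$ with $z_{j'}^1=mz$, the input $a_i+Qk_{j'}$ then gives $z_{j'}^2=-(c_i^0mz+m^2z^2)/d_i$. A transfer and a linear equation isolate $mz^2$.

As before, unused coordinates are set to zero. This realizes the program exactly, with a triangular Jacobian. All coordinates except $x$ and $\phi$ differ from their initial values by $O(m)$ in $C^1$.

Let column $j$ store $m\tau$, and define $\tau=\langle G_1,Z_j\rangle/m$. Replace the example that fixes $b_1$ by the two inputs $a_1\pm Q(\lambda/m)k_j$, with labels $b_1^0\pm\lambda$. Their contribution to the loss is
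$$(b_1-b_1^0)^2+\lambda^2(\tau-1)^2 .$$
Up to constant factors, this is the form required by Lemma 5 with $\kappa=1$.

*The metric.* By the submersion assumption, the coefficients of the pieces in use extend to local coordinates for $\bar\theta$. Write the remaining coordinates as $\gamma/Q$, with $\gamma=0$ initially. The loss does not depend on $\gamma$.

Multiplied by $Q^2$, the Euclidean metric on the weights is
$$Q^2|d\bar\theta|^2+\sum_j|d(\bar WZ_j)|^2 .$$
Restrict it to $e=0$, let $m\to0$, and then let $Q\to\infty$. For $(x,\tau)\in\mathcal B$ and bounded $\gamma$, it converges uniformly to
$$\Gamma_0(d\gamma)+|W_0v_1|^2\big(|dx|^2+|d\phi|^2\big),$$
where $\Gamma_0$ is a constant positive definite form.

Fix a large $Q$ and then a small $m$. Lemma 5 applies to $(x,\gamma)$ with the padded field $(F,0)$. All inputs stay inside their linear pieces, so the flow is smooth and unique. The test inputs are $a_1+cQk_j$ for the columns storing $x$, with $c>0$ small, and $\psi(t)=b_1^0+ct$.

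#### (C) Factorizations

Number the coordinates from $0$. All inputs will equal $\mathbf e_0$ in modes $3,\dots,N$, so the loss is a function $\mathcal L(X)$ of a single matrix slice $X$. It will be a quadratic close to
$$\mathcal L_0(X)=\tfrac12(X_{00}-1)^2 .$$

*The limit trajectory is unique.* Let $\theta^*$ be given by Proposition 2. Differences between the squared norms of its $k$ factors are conserved, and $\theta^*$ tends to zero in the past. So all factors have a common norm $s$. In modes $3,\dots,N$, the coordinates orthogonal to $\mathbf e_0$ have zero gradient, and hence they vanish.

After absorbing signs, $X=s^{k-2}uv^\top$ with $|u|=|v|=s$. After a change of time, $z=(u,v)$ satisfies
$$\dot z=M(z)z,\qquad M=-\begin{pmatrix}0&\nabla\mathcal L(X)\\ \nabla\mathcal L(X)^\top&0\end{pmatrix}.$$

At $\omega_\infty$, criticality forces equal norms and alignment with $\mathbf e_0$ in modes $3,\dots,N$. Second-order criticality in $(u,v)$ forces a top singular pair. So $\omega_\infty$ maximizes $H$ among thin unit vectors. By Proposition 2, $z/|z|$ then tends, up to an irrelevant sign, to the top eigenvector of $M(0)$ as $t\to-\infty$.

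In polar coordinates $z=\rho\omega$,
$$\frac{d\omega}{d\log\rho}=\frac{M\omega}{\omega^\top M\omega}-\omega .$$
For $\mathcal L_0$ and $\rho=0$, the linearization at the top eigenvector is symmetric and at most $-I$ on the tangent space. Hence there are a fixed cap around that eigenvector and a radius $\rho_0$ such that, for all nearby losses and $\rho\le\rho_0$, this equation preserves the cap and contracts distances at rate $1/2$.

The solution coming from $\rho=0$ is therefore unique, and its value at $\rho_0$ is continuous in the loss. For $\mathcal L_0$ it is $u=v=s\mathbf e_0$ with $\dot s=s(1-s^k)$, so $X\to\mathbf e_0\mathbf e_0^\top$.

*The training set.* Write $X=w\,(1,p)(1,q)^\top$. The coordinates of $p$ and $q$ are the two types of unknowns in Lemma 4. The examples are as follows.

- The input $(\mathbf e_0,\mathbf e_0)$ with label $1$ has residual $e_0=w-1$.
- The inputs $((0,\xi),\mathbf e_0)$ and $(\mathbf e_0,(0,\xi))$ with label $0$ impose linear equations. They also set unused coordinates to zero.
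- The input $(\mathbf e_0+\mathbf e_i,\mathbf e_0+\mathbf e_j)$ with label $1$ imposes the bend $q_j=-p_i/(1+p_i)$ when $w=1$.
- If $p_j$ stores $m\tau$, the input $((\lambda/m)\mathbf e_j,\mathbf e_0)$ with label $\lambda$ has residual $\lambda(\tau-1)$, where $\tau=wp_j/m$.

In the second and third items, multiply the first input vector and the label by $\kappa$. The loss then has the form required by Lemma 5, in a chart that does not depend on $\kappa$ or $\lambda$.

*The metric.* On thin weights with equal norms, the Euclidean metric is
$$k\,ds^2+s^2\big(|d(u/s)|^2+|d(v/s)|^2\big),\qquad s^k=w\sqrt{(1+|p|^2)(1+|q|^2)} .$$
On $w=1$, $q=0$, it equals $\frac{s^2}{1+|p|^2}\Gamma^\beta$ with $\beta=1-1/k$. Lemmas 3 and 4 therefore give the slope condition for small $m$.

Take $\delta$ from Lemma 5, and set $\lambda=\delta\kappa^3$. As $\kappa\to0$, the loss tends to $\mathcal L_0$. So for small $\kappa$, at a fixed rescaled time after reaching radius $\rho_0$, the limit trajectory is within $\delta$ of the origin of the chart, at a point that is continuous in $y$. Lemma 5 applies from there. The test inputs are $(\mathbf e_i,\mathbf e_0)$ for the coordinates storing $x$, and $\psi$ is the identity.

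*Passing to the limit.* The trajectory $\theta^*$ has finite forward length. It converges to a point at which the residuals vanish and have independent differentials. By Lemma 2, the trajectories from $\alpha\theta_0$ along the subsequence converge to zero loss, and their limits tend to that point. Its end tensor is the same for every subsequence. Hence the double limit exists and has the stated predictions. ∎

### A.5 Proof of Corollary 1

Let $\chi(t)=0.9\,(8t^4-8t^2+1)$. It maps $[-1,1]$ into $[-0.9,0.9]$, with $\chi(0)=0.9$ and $\chi(\pm1/\sqrt2)=-0.9$. Define a map of the plane by
$$\Theta_y(v)=\big(v_2\chi(v_1)+0.9\,y\,(1-v_2),\ 1\big).$$
For an integer $M$, put $\beta_\pm(s)=M\big(\frac{1\pm s}2\big)^M$. Let $F_y$ be the following field on $\mathbb R^6$, where $u,v\in\mathbb R^2$:
$$s'=1+c,\qquad c'=-s,\qquad u'=\beta_+(s)(\Theta_y(v)-u),\qquad v'=\beta_-(s)(u-v).$$
Take $J=2^n+1$, $T=2\pi J+1$ and $\epsilon=\epsilon_0/T$.

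*The field iterates the map.* Along an $\epsilon$-trajectory, $(s,c)$ stays within $\epsilon_0$ of $(\sin\sigma,\cos\sigma-1)$. While $u,v\in[-3,3]^2$, their equations therefore hold with $s=\sin\sigma$, up to an error $O_M(\epsilon_0)$.

On $[2\pi j,2\pi j+\pi]$ we have $\beta_-\le M2^{-M}$. We also have $\int\beta_+\ge\sqrt M$, because $\beta_+\ge3M/4$ within distance $1/\sqrt M$ of the midpoint. So on this interval $v$ stays within $\iota=O(M2^{-M})+O_M(\epsilon_0)$ of $v^j:=v(2\pi j)$.

By variation of constants, $u$ stays within $O(\iota)$ of the segment from its starting value to $\Theta_y(v^j)$. It ends within $O(e^{-\sqrt M}+\iota)$ of the latter point. On the next half period the roles are exchanged, and $v$ moves to $u$.

Choose absolute constants, first $M$ large and then $\epsilon_0\le0.01$ small, so that the total error per period is at most $0.01$. By induction, the trajectory stays in $[-3,3]^6$. For $j\ge1$ it satisfies $|v_1^j|\le1$ and $|v_2^j-1|\le0.01$, and
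$$|v_1^1-0.9y|\le0.01,\qquad|v_1^{j+1}-\chi(v_1^j)|\le0.03,\qquad|v_1(T)-v_1^J|\le0.01 .$$
Apply Theorem 2. It requires budget $O(\log(T/\epsilon))=O(n)$, and it provides trajectories for which every $v_1^j$ with $j\le J$ is continuous in $y$.

*Counting alternations.* Say that $v_1^j$ *sweeps* an interval of $y$ if it is at most $-0.8$ at one endpoint and at least $0.8$ at the other. The function $v_1^1$ sweeps $[-1,1]$.

If $v_1^j$ sweeps an interval, it takes the values $-1/\sqrt2$, $0$ and $1/\sqrt2$ at three points in monotone order. Then $v_1^{j+1}$ sweeps both subintervals between these points. Hence $v_1^J$ sweeps $2^{J-1}=K$ intervals with disjoint interiors.

Their endpoints contain an alternating sequence $y_0<\dots<y_K$. At these points the corresponding coordinate of $x$ is alternately at most $-3/4$ and at least $3/4$. ∎

### A.6 Proof of Proposition 1

We use Khovanskii's theorem [17] in the following form. Let $\varphi_1,\dots,\varphi_r$ be analytic functions on $\mathbb R^N$. Assume that each partial derivative of $\varphi_i$ is a polynomial of degree at most $a$ in the variables and $\varphi_1,\dots,\varphi_i$. Then $N$ polynomials of degree at most $b$ in the variables and the $\varphi_i$ have at most
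$$2^{r(r-1)/2}\,b^N\,(Na+Nb+1)^r$$
nondegenerate common zeros. The functions $e^{z_i}$, $e^{-z_i^2}$ and $\operatorname{erf}(z_i)$ form such a chain, with $a=2$.

Let $c$ be the threshold, and let $I$ be the set of indices at which the principle is correct. Choose $\varrho$ so that, for each $j\in I$, the ball of radius $\varrho$ contains an optimal solution. Form two problems by adding variables $t_1,t_2$ and the equations
$$|z|^2+t_1^2=\varrho^2,\qquad z_2-c=\pm t_2^2 .$$
Their feasible sets are compact. For $j\in I$, the problem on the correct side attains the optimal value. The other problem is infeasible or has a strictly larger minimum.

Write $\zeta=(z,t_1,t_2)$. Let $P_\pm(y,\zeta)$ be $z_1$ plus $\Lambda$ times the sum of the squares of all equations of the respective problem. These functions grow superlinearly in $\zeta$, uniformly in $y$. As $\Lambda\to\infty$, their minima at each $y_j$ tend to the constrained minima, which are infinite in the infeasible case. Fix $\Lambda$ large enough to preserve the strict inequalities for all $j\in I$.

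For small vectors $u_\pm$ and a small number $\eta$, consider the continuous function
$$\Delta(y)=\min_\zeta\big(P_+-\langle u_+,\zeta\rangle\big)-\min_\zeta\big(P_--\langle u_-,\zeta\rangle\big)-\eta .$$
Whenever $j,j+1\in I$, it has a zero in $(y_j,y_{j+1})$. At such a zero, minimizers $\zeta_\pm$ satisfy $\Xi(y,\zeta_+,\zeta_-)=(u_+,u_-,\eta)$, where
$$\Xi=\Big(\nabla_\zeta P_+,\ \ \nabla_\zeta P_-,\ \ \big(P_+-\langle\zeta_+,\nabla_\zeta P_+\rangle\big)-\big(P_--\langle\zeta_-,\nabla_\zeta P_-\rangle\big)\Big)$$
and $P_\pm$ is evaluated at $(y,\zeta_\pm)$.

The map $\Xi$ sends $\mathbb R^{2\ell+5}$ to itself. By Sard's theorem we may take $(u_+,u_-,\eta)$ to be a regular value, so that all solutions are nondegenerate. Since the data are affine in $y$, the components of $\Xi$ are polynomials of degree $O(2^\ell)$ in the variables and a chain of length $O(\ell)$. Khovanskii's theorem bounds the number of solutions by $2^{O(\ell^2)}$. Different indices $j$ give different values of $y$, and the proposition follows. ∎
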